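\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\im}{\mathbf{i}}

\title{The Limits of Cascade Sizes for Learning to Influence\\ Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider influence maximization in an unknown directed independent cascade network on $n$ nodes. The data consists of random seed sets together with the sizes of the cascades they caused. This problem is regarded as intractable because of a lower bound for optimizing coverage functions from samples. However, the reduction from coverage needs some nodes never to appear as seeds. If all nodes can appear, the networks it produces are learned exactly from $O(n^2\log n)$ samples.

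In this paper, we determine the exponent of the best approximation ratio when every node can be a seed. For the budget $k=\lfloor n^{1/4}\rfloor$ and any constant $\epsilon>0$, no algorithm obtains an $n^{-1/4+\epsilon}$ approximation from polynomially many cascade sizes. This holds for every seed distribution that does not depend on the network, and for algorithms with unbounded running time. The exponent is tight: for every budget, a suitable product distribution yields an $\Omega(n^{-1/4}/\log n)$ approximation. The hard networks are directed block models. For any fixed polynomial number of samples, a constant number of blocks rules out any given constant ratio.
\end{abstract}

\newpage

\section{Introduction}

Influence maximization asks for $k$ individuals whose adoption of a product will spread to as many others as possible~\cite{DR01,KKT03}. When the network is known and influence follows the independent cascade model, the objective is monotone submodular and the greedy algorithm achieves a ratio arbitrarily close to $1-1/e$~\cite{KKT03,NWF78}. In applications the network is not known, and the seeds must be chosen from records of earlier cascades.

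Balkanski, Immorlica, and Singer~\cite{BIS17} formalized this task as \emph{learning to influence}. Each record is a random seed set and the number of nodes it reached. They gave a constant factor approximation for stochastic block models with no edges between communities, under conditions on the community densities and on the seeds. Their reason for restricting the network was a theorem of Balkanski, Rubinstein, and Singer~\cite{BRS17} on optimization from samples. That theorem rules out, for every sample distribution, a ratio better than $2^{-\Omega(\sqrt{\log n})}$ for coverage functions of polynomial size. The same paper proves a bound of $n^{-1/5+\epsilon}$ for coverage functions of exponential size and a tight bound of $n^{-1/4+\epsilon}$ for general monotone submodular functions.

Other positive results restrict the objective or use richer data. Submodular functions of bounded curvature can be optimized from samples~\cite{BRS16}. Under conditions on the distribution, so can coverage functions if each sample lists the covered elements~\cite{CSZZ20}. Zhang, Chen, Sun, and Zhang~\cite{ZCSZ21} obtain a constant factor on every independent cascade network, provided that the samples record which nodes are active at each time step and the seeds come from a bounded product distribution of expected size $O(k)$.

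\paragraph{Learning to influence when every node can be a seed.}
Are such restrictions necessary? The coverage lower bound does not settle this. A coverage function becomes a network by drawing an edge from each set to each of its elements, and the lower bound applies when the samples contain only sets. But in a social network the elements are individuals too, and the distributions of~\cite{BIS17} seed every individual with inverse polynomial probability. Seeding an element then reveals who covers it, since $a$ reaches $b$ exactly when $\{a\}$ and $\{a,b\}$ cause cascades of equal size. As a result, \emph{every} network obtained from this reduction admits a $(1-1/e)$-approximation from $O(n^2\log n)$ samples (Proposition~\ref{prop:det}).

The difficulty goes beyond one reduction. Lower bounds for optimization from samples conceal the good solution behind auxiliary structure. In a network that structure is made of nodes, and the learner sees the effect of seeding each of them. The learner also sees the distribution of the cascade size and not only its mean. Can a network hide its influencers under these conditions?

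\paragraph{Main result.}
We show that it can, and that directed networks have the same exponent as arbitrary monotone submodular functions. Say that a network has \emph{$\ell$ blocks} if its nodes can be partitioned into $\ell$ classes so that the probability of each edge $(a,b)$, $a\neq b$, depends only on the class of $a$ and the class of $b$. Let $f$ be the influence function and let $\OPT=\max_{|S|\le k}f(S)$.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/4)$ and $c\ge1$. Let $n$ be sufficiently large, let $k=\lfloor n^{1/4}\rfloor$, and let $r$ be a power of two with $2\le r\le n^{1/4-\epsilon}$. Let $\D$ be any distribution on subsets of $[n]$. Consider any algorithm that receives at most $n^c$ seed sets drawn from $\D$, with their cascade sizes, and returns a set $\hat S$ of at most $k$ nodes. Then there is a directed independent cascade network on $[n]$ with $O_{\epsilon,c}(r)$ blocks on which
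\[
\E[f(\hat S)]\le \frac{13}{r}\cdot\OPT .
\]
In particular, the approximation ratio on general directed networks is at most $26\,n^{-1/4+\epsilon}$.
\end{theorem}

To our knowledge, no superconstant lower bound valid for all seed distributions was previously known in this model. An adaptation of an algorithm of~\cite{BRS17} shows that the exponent $1/4$ is optimal (Theorem~\ref{thm:alg}).

Theorem~\ref{thm:main} has two further consequences. First, it measures the value of detailed observations. When each node is seeded independently with probability $k/n$, timed cascades give a constant ratio~\cite{ZCSZ21}, whereas their sizes give at most $n^{-1/4+o(1)}$ for $k=\lfloor n^{1/4}\rfloor$. Second, having few blocks is not enough for learning to influence once directed edges between blocks are allowed (Corollary~\ref{cor:blocks}).

\subsection{Technical overview}

At the top level we use the scheme of good, bad, and masking elements from~\cite{BRS17}. There are $r-1$ communities of candidates, and one of them has direct edges to a large audience. Large seed sets reach the whole audience and so reveal nothing. Small seed sets contain only a constant number of the nodes that matter.

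The new ingredient is a \emph{decoy}. This is a small network that cancels the effect of the direct edges on a constant number of seeds, \emph{even when some of those seeds lie inside the decoy}. It is built in rounds. Each round adds nodes that cancel the current discrepancy. Seeding the new nodes creates a new discrepancy, but we arrange for it to be confined to an event that is polynomially rarer than before. Each round adds only a constant number of blocks. Thus a decoy with $n^{O(\epsilon)}$ nodes can match any constant number of moments to any inverse polynomial precision. We then pass from moments to total variation distance by smoothing, as is common in lower bounds for statistical estimation~\cite{CL11,WY16}.

\paragraph{Influence process.}
A network on $[n]$ assigns a probability $q_{ab}\in[0,1]$ to each ordered pair of distinct nodes. Each directed edge $(a,b)$ is \emph{live} independently with probability $q_{ab}$. Given seeds $S$, the set $\cc(S)$ of \emph{active} nodes consists of all nodes reachable from $S$ along live edges, including $S$ itself. The influence of $S$ is $f(S)=\E|\cc(S)|$. A network with $\ell$ blocks is thus a directed stochastic block model that is redrawn for each cascade, as in~\cite{BIS17}.

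\paragraph{The learning to influence model.}
The algorithm receives independent samples $(S,|\cc(S)|)$, where $S\sim\D$ and the live edges are drawn afresh each time. It is an $\alpha$-approximation on a class of networks if, on each of them, its output satisfies $|\hat S|\le k$ and $\E[f(\hat S)]\ge\alpha\cdot\OPT$. The expectation is over the samples and the algorithm's randomness. The distribution may depend on $n$ and $k$, but not on the network. A product distribution is \emph{bounded} if its marginals lie in $[1/\mathrm{poly}(n),1-1/\mathrm{poly}(n)]$.

Our lower bound concerns this model. It makes no claim about undirected networks, adaptively chosen seed sets, or samples that reveal the set $\cc(S)$ or the exact real number $f(S)$.

\section{The Hard Networks}\label{sec:networks}

We first state the properties of the decoy, which is constructed in Section~\ref{sec:decoy}. We then assemble copies of it into the hard networks.

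\subsection{Description of the decoy}

A \emph{gadget} is an acyclic network on a node set $\Gamma$, together with edges into $\Gamma$ from an external \emph{root} $g$ and from an external \emph{input set} $I$. All nodes of $I$ have the same edge probabilities into $\Gamma$, and the size of $I$ is arbitrary. For $T\subseteq I\cup\Gamma$, we write $\E_T$ for the expectation when the seeds are $T\cup\{g\}$. We write $U\subseteq\Gamma$ for the random set of gadget nodes that remain \emph{inactive}.

\begin{theorem}[Decoy]\label{thm:decoy}
Fix an integer $d\ge1$. For every sufficiently large integer $N$, there is a gadget with $O(N^2)$ nodes and $O(1)$ blocks, and there are weights $\theta^\sigma:\Gamma\to\mathbb{R}_{\ge0}$ for $\sigma\in\{-1,0,1\}$, constant on blocks and of total weight $O(1)$, with the following property. Let $T\subseteq I\cup\Gamma$ have size at most $d$, and put
\[
u=\frac{|U|}{N^2},\qquad \lambda^\sigma=\theta^\sigma(U)-\frac{\sigma\,|T\cap I|}{N^3}.
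\]
Then for $\sigma=\pm1$ and all integers $a,b\ge0$ with $a+b\le d$,
\[
\left|\E_T\big[u^a(\lambda^\sigma)^b\big]-\E_T\big[u^a(\lambda^0)^b\big]\right|=O(N^{-d}).
\]
The implied constants depend only on $d$.
\end{theorem}

The weight of a node will be its influence on the audience. The theorem says that giving each input node an additional influence $\sigma/N^3$ can be concealed by changing the weights from $\theta^0$ to $\theta^\sigma$. Joint moments with $u$ are needed because the gadget nodes themselves count toward the size of the cascade.

\subsection{Description of the networks}

Let $\epsilon,c,n,k,r$ be as in Theorem~\ref{thm:main}, and set
\[
d=\lceil 10(c+4)/\epsilon\rceil,\qquad N=\lfloor n^{\epsilon/10}\rfloor,\qquad \kappa=\frac{N^3}{kr}.
\]
Then $rN^{10}\le 2k$, and in particular $N^{10}\le k$. Here and in Section~\ref{sec:samples}, asymptotic notation may depend on $\epsilon$ and $c$, but is uniform in $r$. Let $J$ be the set of the $r-1$ nonzero vectors of $\mathbb{F}_2^{\log_2 r}$. The nodes are:
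\begin{itemize}
\item a root $g$, a set of $k$ \emph{noise} nodes, and an \emph{audience} of $kr$ nodes;
\item for each $i\in J$, a community $C_i$ of $k$ \emph{candidates};
\item for each $j\in J$, a copy $\Gamma_j$ of the decoy, with root $g$ and input set $I_j=\bigcup_{i:\langle i,j\rangle=1}C_i$;
\item \emph{masks}, which are all the remaining nodes.
\end{itemize}
The nodes other than masks form the \emph{core}, which has size $O(kr)=O(n^{1/2-\epsilon})$.

We define networks $G_i$ for $i\in J$ and a reference network $G_0$. All of them contain the edges of the decoys, an edge of probability $1$ from every other node to $g$, and an edge of probability $1/2$ from $g$ to every noise node. They differ only in the edges entering the audience. Each node $v$ has a \emph{rate} $w(v)$, and has an edge of probability $1-e^{-w(v)}$ to each audience node. There are no other edges.

In $G_i$ with $i\in J$, let $\sigma_j=-(-1)^{\langle i,j\rangle}$. In $G_0$, let $\sigma_j=0$ for all $j$, and write $C_0=\emptyset$. The rates in $G_i$ are
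\[
w(v)=\begin{cases}
1/(2k) & \text{if } v\in C_i,\\
\kappa\,\theta^{\sigma_j}(v) & \text{if } v\in\Gamma_j,\\
1/r-\kappa\sum_{j\in J}\theta^{\sigma_j}(\Gamma_j) & \text{if } v=g,\\
(\log n)^2/\sqrt n & \text{if $v$ is a mask},\\
0&\text{otherwise.}
\end{cases}
\]
The rate of $g$ is nonnegative for large $n$, since
\begin{equation}\label{eq:kappa}
\kappa r=N^3/k=o(1/r).
\end{equation}

\subsection{Analyzing the influence of a solution}

In $G_i$, a solution is valuable only to the extent that it intersects $C_i$.

\begin{lemma}\label{lem:value}
In $G_i$ with $i\in J$, we have $\OPT\ge0.39\,kr$. Every set $S$ of at most $k$ nodes satisfies $f(S)\le(3+o(1))k+\frac r2|S\cap C_i|$.
\end{lemma}
\begin{proof}
The set $C_i$ has total rate $1/2$, so $f(C_i)\ge(1-e^{-1/2})kr\ge0.39\,kr$.

Now let $|S|\le k$. Candidates and masks have no incoming edges. The seeds, the root, the noise nodes, and the decoys together have at most $2k+O(rN^2)=(2+o(1))k$ nodes. It remains to count the unseeded audience nodes. Each is active with probability at most the largest possible total rate of the active nodes. The root and the decoys have total rate $1/r$, so the expected number reached is at most
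\[
kr\left(\frac1r+\frac{k(\log n)^2}{\sqrt n}+\frac{|S\cap C_i|}{2k}\right)\le k+r(\log n)^2+\frac r2|S\cap C_i|.
\]
Finally, $r(\log n)^2=o(k)$.
\end{proof}

The next lemma explains the choice of signs. They split the influence of $C_i$ evenly among all the decoys, so that each decoy has only a small amount to conceal.

\begin{lemma}\label{lem:rate}
Let $S\neq\emptyset$, and let $\Lambda_0$ be $1/r$ plus the total rate of the masks in $S$. In each network $G_i$ with $i\in J\cup\{0\}$, the total rate of the active nodes is
\[
\Lambda=\Lambda_0-\kappa\sum_{j\in J}\lambda_j^{\sigma_j},
\]
where $\lambda_j^\sigma$ is the variable of Theorem~\ref{thm:decoy} for the decoy $\Gamma_j$ and the seeds $S\cap(I_j\cup\Gamma_j)$.
\end{lemma}
\begin{proof}
The root is active because $S\ne\emptyset$. If $U_j$ is the inactive part of $\Gamma_j$, then
\[
\Lambda=\Lambda_0+\frac{|S\cap C_i|}{2k}-\kappa\sum_{j\in J}\theta^{\sigma_j}(U_j).
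\]
Since $\kappa/N^3=1/(kr)$, it suffices to show that $\sum_j\sigma_j|S\cap I_j|=\frac r2|S\cap C_i|$. This is trivial for $i=0$. For $i\in J$, a seed in $C_{i'}$ contributes
\[
\sum_j-(-1)^{\langle i,j\rangle}\,\frac{1-(-1)^{\langle i',j\rangle}}2=\frac r2\cdot\mathbf 1[i=i']
\]
to the left side. Here we added the vanishing term $j=0$ and used orthogonality of characters.
\end{proof}

\section{Small and Large Seed Sets Reveal Almost Nothing}\label{sec:samples}

In this section, we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:decoy}. For $i\in J$, let $\delta_i(S)$ be the total variation distance between the laws of $|\cc(S)|$ in $G_i$ and in $G_0$. We bound this distance when $S$ has few core nodes (Lemma~\ref{lem:small}) and when $S$ is large (Lemma~\ref{lem:large}). After a random relabeling of the nodes, any fixed seed set is very likely to be of one of these two kinds.

\begin{lemma}\label{lem:small}
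If $S$ contains at most $d$ core nodes, then $\delta_i(S)=O(n^{-c-2})$.
\end{lemma}
\begin{proof}
We may assume that $S\neq\emptyset$. Given $S$, the cascades inside different decoys are independent. Let $u_j=|U_j|/N^2$. Conditionally on these cascades, $|\cc(S)|$ is distributed as
\[
n_0-N^2\sum_{j}u_j+\Bin(k',1/2)+\Bin(n',1-e^{-\Lambda}),
\]
with independent binomials. Here $k'\ge k-d$ and $n'\le kr$ count the unseeded noise and audience nodes. The integers $n_0,k',n'$ are the same in all the networks. By Lemma~\ref{lem:rate}, the characteristic function of $|\cc(S)|$ at $\omega\in[-\pi,\pi]$ is
\[
e^{\im\omega n_0}\Big(\frac{1+e^{\im\omega}}2\Big)^{k'}\;\E\Big[\varphi\Big(\sum_ju_j,\ \sum_j\lambda_j^{\sigma_j}\Big)\Big],
\]
where $\im=\sqrt{-1}$ and
\[
\varphi(x,y)=e^{-\im\omega N^2x}\left(e^{\im\omega}+(1-e^{\im\omega})\,e^{-\Lambda_0+\kappa y}\right)^{n'}.
\]
We claim that the characteristic functions in $G_i$ and $G_0$ differ by $O(rN^{-d})$, uniformly in $\omega$.

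If $|\omega|\ge N^{-4}$, both have modulus at most $\cos(\omega/2)^{k'}\le e^{-k'\omega^2/8}=e^{-\Omega(N^2)}$, because $k\ge N^{10}$.

If $|\omega|<N^{-4}$, we change the signs $\sigma_j$ to $0$ one at a time inside the expectation. Consider the step for $j$, and condition on the other decoys. Their contributions $x_0,y_0$ to the two sums are real. Moreover $|y_0|=O(r)$, so $\kappa y_0\le1/r\le\Lambda_0$ by~\eqref{eq:kappa}.

We bound the entire function $(x,y)\mapsto\varphi(x_0+x,y_0+y)$ for complex $x,y$ with $|x|,|y|\le N$. Its first factor has modulus at most $e^{|\omega|N^3}\le e$. At $y=0$, the base of its second factor is a convex combination of $1$ and $e^{\im\omega}$, and so has modulus at most $1$. Since $\kappa N\le1$, this base moves by at most
\[
|\omega|\cdot|e^{\kappa y}-1|\le 2N^{-4}\kappa N=\frac2{kr}
\]
as $y$ varies. The function is therefore bounded by $e^3$. By Cauchy's estimate, its Taylor coefficient of $x^ay^b$ has modulus at most $e^3N^{-a-b}$.

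Now substitute $(u_j,\lambda_j^{\sigma_j})$ and $(u_j,\lambda_j^0)$ into the Taylor series. These variables are bounded by a constant, so the terms with $a+b>d$ contribute $O(N^{-d})$. The remaining terms have expectations that agree up to $O(N^{-d})$ by Theorem~\ref{thm:decoy}. Summing over the $r-1$ steps proves the claim.

By Fourier inversion, the two laws differ by $O(rN^{-d})$ at each integer. Both are supported on $\{0,\dots,n\}$, so $\delta_i(S)=O(n^2N^{-d})=O(n^{-c-2})$.
\end{proof}

\begin{lemma}\label{lem:large}
If $|S|>\sqrt n$, then $\delta_i(S)=O(n^{-c-2})$.
\end{lemma}
\begin{proof}
The core has $o(\sqrt n)$ nodes, so $S$ contains at least $\sqrt n/2$ masks. These activate the whole audience except with probability at most $ne^{-(\log n)^2/2}$. Outside the audience, the active set has the same law in $G_i$ and in $G_0$.
\end{proof}

We combine the lemmas to obtain the main result.

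\begin{proof}[Proof of Theorem~\ref{thm:main}]
Label the nodes by a uniformly random bijection $\pi$ onto $[n]$. Fix $S\subseteq[n]$. If $|S|\le\sqrt n$, the probability that $\pi^{-1}(S)$ has more than $d$ core nodes is at most
\[
\binom{|S|}{d+1}\Big(\frac{O(n^{1/2-\epsilon})}{n}\Big)^{d+1}=O(n^{-\epsilon(d+1)})=O(n^{-c-2}).
\]
Lemmas~\ref{lem:small} and~\ref{lem:large} therefore give $\E_\pi[\delta_i(\pi^{-1}(S))]=O(n^{-c-2})$ for every $S$ and every $i\in J$. We average over $S\sim\D$ and sum over the samples. For large $n$, the joint law of $\pi$ and all the samples under $G_i$ is then within total variation distance $1/n$ of their joint law under $G_0$.

Choose $i\in J$ uniformly and independently of $\pi$. If the samples come from $G_0$, then $(\pi,\hat S)$ is independent of $i$, so $\E|\hat S\cap\pi(C_i)|\le k/(r-1)$. If they come from $G_i$, this expectation is consequently at most $k/(r-1)+k/n$. Fix $\pi$ and $i$ for which the latter bound holds. On the resulting network, Lemma~\ref{lem:value} gives
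\[
\E[f(\hat S)]\le(3+o(1))k+\frac r2\Big(\frac k{r-1}+\frac kn\Big)\le5k\le\frac{13}r\cdot\OPT .
\]
The blocks are the root, the noise nodes, the audience, the masks, the $r-1$ communities, and $O(1)$ blocks for each decoy. For the last assertion, take the largest allowed $r$, which exceeds $n^{1/4-\epsilon}/2$.
\end{proof}

The proof treats each seed set separately, so it also applies to any list of at most $n^c$ seed sets chosen in advance. It remains valid if the algorithm is given $\pi$ along with the samples. Taking $\epsilon=1/8$ and a constant $r>13/\alpha$ gives the following.

\begin{corollary}\label{cor:blocks}
For all $\alpha>0$ and $c\ge1$ there is a constant $\ell$ with the following property. For sufficiently large $n$, budget $k=\lfloor n^{1/4}\rfloor$, and any seed distribution, no algorithm using at most $n^c$ samples is an $\alpha$-approximation on directed networks with at most $\ell$ blocks.
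\end{corollary}

The blocks here have very different sizes, and all edges run between blocks. The corollary thus complements the positive result of~\cite{BIS17}, in which all edges run inside communities.

\section{Construction of the Decoy}\label{sec:decoy}

In this section, we prove Theorem~\ref{thm:decoy}. We fix $d$, let $N$ grow, and put $\eta=N^{-1/(d+1)}$. Every seed set $T$ has size at most $d$.

\paragraph{Overview of analysis.}
We use components whose behavior is described by polynomials in independent bits (Lemma~\ref{lem:state}). We then give three estimators that remain exact when up to $d$ nodes are seeded (Lemma~\ref{lem:est}). The first counts the seeds in a group of nodes. The second selects the moment that a correction acts on. The third moves a correction into a rare event. Together they cancel the current error and leave a new error with coefficients of the same order, supported on an event that is rarer by a factor $O(\eta)$ (Lemma~\ref{lem:round}).

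\subsection{Coins, crowds, and sensors}

The gadget is built in order from three kinds of components. Coins and sensors are single nodes, which we call \emph{hubs}.
\begin{itemize}
\item A \emph{coin} with parameter $p$ has one incoming edge. It comes from $g$ and has probability $1-p$. The coin is \emph{fair} if $p=1/2$, and it is a \emph{switch} if $p=\eta$.
\item A \emph{crowd} $Q$ is a set of nodes with a common set $\pa(Q)$ of earlier hubs. Each hub in $\pa(Q)$ has an edge of probability $1$ to each member of $Q$.
\item Every crowd $Q$ is created together with $m$ \emph{sensors}, where $m$ is a constant chosen below. Each sensor has an edge of probability $1$ from each hub in $\pa(Q)$, and an edge of probability $1/2$ from each member of $Q$.
\end{itemize}
We treat the input set $I$ as a crowd with $\pa(I)=\emptyset$. Its $m$ sensors belong to the gadget. A set of hubs is \emph{closed} if it contains $\pa(Q)$ whenever it contains a sensor of $Q$. Unions of closed sets are closed. All parent sets will be closed, and all hubs will have weight zero.

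Fix $T$ and let $t_Q=|T\cap Q|$. For a coin $h$, let $\xi_h$ indicate that $h\notin T$ and that its incoming edge is not live. For a sensor $h$ of $Q$, let $\xi_h$ indicate that $h\notin T$ and that no edge from $T\cap Q$ to $h$ is live. These bits depend on disjoint sets of edges, so they are independent. If $h\in T$ then $\xi_h=0$. Otherwise $\xi_h$ has mean $p$ for a coin and mean $2^{-t_Q}$ for a sensor of $Q$. Write $\xi^A=\prod_{h\in A}\xi_h$.

\begin{lemma}\label{lem:state}
The indicator that a coin $h$ is inactive is $\xi_h$. The indicator that a sensor $h$ of $Q$ is inactive is $\xi_h\xi^{\pa(Q)}$. The number of inactive members of $Q$ is $(|Q|-t_Q)\,\xi^{\pa(Q)}$.
\end{lemma}
\begin{proof}
The statement for coins is immediate. If some hub in $\pa(Q)$ is active, then all members and sensors of $Q$ are active. Otherwise the active members are exactly $T\cap Q$, and a sensor $h$ of $Q$ is inactive if and only if $\xi_h=1$. By induction on the order of creation, a closed set $A$ is entirely inactive if and only if $\xi^A=1$. The lemma follows by taking $A=\pa(Q)$.
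\end{proof}

\paragraph{Polynomials.}
We now regard the $\xi_h$ and $t_Q$ as formal variables, with $\xi_h^2=\xi_h$. We add two variables $s,z$ and discard all terms of total degree greater than $d$ in $(s,z)$. Exponentials are power series truncated in this way. A monomial
\[
s^az^b\,\xi^A\prod_Qt_Q^{j_Q}
\]
is \emph{admissible} if $A$ is closed and contains $\pa(Q)$ whenever $j_Q>0$. From now on, a \emph{polynomial} is a real linear combination of admissible monomials. Polynomials are closed under products, and the expressions in Lemma~\ref{lem:state} are polynomials. We use the following notions.
\begin{itemize}
\item The \emph{degree} of the monomial above is $|A|+\sum_Qj_Q$. A degree is \emph{bounded} if it is at most a function of $d$ and the number of rounds performed, independently of $m$ and $N$.
\item The \emph{norm} $\|P\|$ is the sum of the absolute values of the coefficients of $P$. It is submultiplicative. We write $P=P'+O(x)$ if $\|P-P'\|=O(x)$. Implied constants may depend on $d$, $m$, and the number of rounds.
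\item $P$ has \emph{depth $\ell$} if each of its monomials contains a switch from each of the rounds $1,\dots,\ell$. Multiplying by any polynomial preserves this property.
\item We write $P\approx P'$ if $\E_T[P]=\E_T[P']$ for every $T$. Both expectations are polynomials in $s,z$.
\end{itemize}
If $P$ and $P'$ share no variable $\xi_h$, then $\E_T[PP']=\E_T[P]\,\E_T[P']$, because the $t_Q$ are determined by $T$. If $P$ has bounded degree and depth $\ell$, then $t_Q\le d$ and the independence of the switches give
\begin{equation}\label{eq:depth}
\big\|\E_T[P]\big\|=O(\|P\|\,\eta^\ell).
\end{equation}

\subsection{Estimators that tolerate seeds}

\begin{lemma}\label{lem:est}
In each statement below, $\xi_1,\dots,\xi_K$ are independent bits. An arbitrary set of at most $d$ of them are identically zero, and the others have the stated mean. The estimators do not depend on this set.
\begin{enumerate}
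\item[(a)] Let $K=K_1=(d+1)^2$. For each $j\ge1$ there is a multilinear function $\chi_j(\xi)$, depending only on $d$ and $j$, such that $\E[\chi_j]=t^j$ whenever the mean is $2^{-t}$ with $t\in\{0,\dots,d\}$.
\item[(b)] Let $K=K_2=(d+1)^3$ and let the mean be $1/2$. Put
\[
X=\sum_{\emptyset\neq B\subseteq[K]}\xi^B,\qquad L=\sum_{\emptyset\ne B\subseteq[K]}2^{|B|}\xi^B,\qquad F=e^{sX+zL}.
\]
For each $a,b\ge0$ with $a+b\le d$ there is a multilinear function $\psi_{ab}(\xi)$, depending only on $d,a,b$, such that $\E[\psi_{ab}F]=s^az^b\,\E[F]$.
\item[(c)] Let $K=d+1$ and let the mean be $\eta$. Then $W=1-\prod_{i=1}^K(1-\xi_i/\eta)$ has no constant term, has norm $O(N)$, and satisfies $\E[W]=1$.
\end{enumerate}
\end{lemma}

Part (c) holds because $\eta^{-(d+1)}=N$ and at least one factor of the product has mean zero. Parts (a) and (b) follow from a linear independence argument, which we defer to Appendix~\ref{app:est}.

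\subsection{Correcting the error in rounds}

Consider a partially built gadget and its three weight functions. By Lemma~\ref{lem:state}, the quantities $u$ and $\lambda^\sigma$ of Theorem~\ref{thm:decoy} are polynomials. For $\sigma=\pm1$, define
\[
H^\sigma=\lambda^\sigma-\lambda^0,\qquad \Phi^\sigma=e^{su+z\lambda^0}\cdot\frac{e^{zH^\sigma}-1}z,
\]
where $(e^{zH}-1)/z$ stands for $\sum_{j\ge1}z^{j-1}H^j/j!$. For $b\ge1$ and $a+b\le d$, the coefficient of $s^az^{b-1}$ in $\Phi^\sigma$ is
\begin{equation}\label{eq:coef}
\frac{u^a(\lambda^\sigma)^b-u^a(\lambda^0)^b}{a!\,b!}.
\end{equation}
Our goal is therefore to make $\E_T[\Phi^\sigma]$ small. We say that the gadget is \emph{$\ell$-corrected} if the following hold for both signs $\sigma$.
\begin{enumerate}
\item[(I1)] It has $O(1)$ hubs and crowds, and $O(N^2)$ nodes. The weights are nonnegative, constant on crowds, and of total $O(1)$.
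\item[(I2)] The polynomials $u,\lambda^0,H^\sigma$ have bounded degree, and $\|H^\sigma\|=O(N^{-2})$. Moreover $u=\bar X+O(1/N)$ and $\lambda^0=\bar L+O(1/N)$, where $\bar X$ and $\bar L$ have bounded degree, have norm $O(1)$, and involve only the bits of fair coins.
\item[(I3)] $\Phi^\sigma\approx R^\sigma$ for a polynomial $R^\sigma$ of bounded degree, depth $\ell$, and norm $O(N^{-3})$.
\end{enumerate}

\begin{lemma}\label{lem:round}
Suppose that a gadget built in $\ell$ rounds is $\ell$-corrected, that $m\ge K_1+\max_\sigma\deg R^\sigma$, and that $N$ is sufficiently large. Then one more round extends it to an $(\ell+1)$-corrected gadget.
\end{lemma}
\begin{proof}
Throughout the proof, $u,\lambda^0,H,\Phi,R$ refer to the old gadget, and we usually omit $\sigma$. The new nodes have no edges to old nodes, so (I3) remains true for seed sets that include new nodes.

\medskip\noindent\emph{Step 1: expressing the error through hubs.}
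In each monomial of $R$, replace each factor $t_Q^{j}$ with $j\ge1$ by $\chi_j$, evaluated on $K_1$ sensors of $Q$ that do not occur in that monomial. The assumption on $m$ provides these sensors. The resulting monomials are admissible, because the original one contains $\pa(Q)$. We obtain a polynomial $\hat R$ that involves no $t_Q$ and has bounded degree, depth $\ell$, and norm $O(N^{-3})$. By Lemma~\ref{lem:est}(a) and independence, $\hat R\approx R$.

Put $M=e^{s\bar X+z\bar L}$ and expand
\begin{equation}\label{eq:P}
e^{-s\bar X-z\bar L}\,\hat R=\sum_{a+b\le d}s^az^bP_{ab}.
\end{equation}
Each $P_{ab}$ involves only old bits. It has bounded degree, depth $\ell$, and norm $O(N^{-3})$.

\medskip\noindent\emph{Step 2: adding coins and large crowds.}
Add $d+1$ switches and $K_2$ fair coins. Let $W$ be the estimator of Lemma~\ref{lem:est}(c) on these switches. Let $X,L,F,\psi_{ab}$ be as in Lemma~\ref{lem:est}(b) on these fair coins. For each nonempty set $B$ of the new fair coins, add a crowd of $N^2$ nodes with parent set $B$, together with its sensors. Give each member weight $2^{|B|}/N^2$ under all three weight functions.

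By Lemma~\ref{lem:state}, the nodes of this step contribute
\[
u'=X+O(N^{-2})\qquad\text{and}\qquad\lambda'=L+O(N^{-2})
\]
to $u$ and $\lambda^0$, and they contribute nothing to $H$. The polynomial $F'=e^{su'+z\lambda'}$ involves no old bits, and $F'=F+O(N^{-2})$.

\medskip\noindent\emph{Step 3: adding small crowds.}
Define the correction
\[
\Delta^\sigma=-W\sum_{a+b\le d}\psi_{ab}P^\sigma_{ab}=\sum_A\gamma^\sigma_A\,\xi^A .
\]
It has bounded degree and norm $O(N\cdot N^{-3})=O(N^{-2})$. It has depth $\ell+1$ because $W$ has no constant term. For each set $A$ that occurs in $\Delta^{1}$ or $\Delta^{-1}$, add a crowd $Q_A$ of $N$ nodes with parent set $A$, together with its sensors. These sets are closed, and there are $O(1)$ of them because there are $O(1)$ hubs. Give each member of $Q_A$ the weights
\[
\theta^0=N^{-2},\qquad\theta^\sigma=N^{-2}+\gamma_A^\sigma/N\quad(\sigma=\pm1).
\]
They are nonnegative for large $N$, since $\gamma_A^\sigma/N=O(N^{-3})$.

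The contributions $u''$ and $\lambda''$ of this step to $u$ and $\lambda^0$ have depth $\ell+1$ and norm $O(1/N)$. Its contribution to $H$ is
\[
H''=\Delta-\frac1N\sum_A\gamma_A\,t_{Q_A}\,\xi^A .
\]
This completes the round. Properties (I1) and (I2) hold for the new gadget, with $\bar X+X$ and $\bar L+L$ in place of $\bar X$ and $\bar L$.

\medskip\noindent\emph{Step 4: bounding the new error.}
Call a polynomial \emph{negligible} if it has bounded degree, depth $\ell+1$, and norm $O(N^{-3})$. To prove (I3), we must find a negligible $R_{\mathrm{new}}$ with $\Phi_{\mathrm{new}}\approx R_{\mathrm{new}}$. By the definition of $\Phi$,
\[
\Phi_{\mathrm{new}}=F'\,e^{su''+z\lambda''}\left[\Phi+e^{su+z\lambda^0+zH}\cdot\frac{e^{zH''}-1}z\right].
\]
We make three simplifications, each of which changes this expression by a negligible polynomial.
\begin{itemize}
\item The bracket has norm $O(N^{-2})$, while $e^{su''+z\lambda''}-1$ has depth $\ell+1$ and norm $O(1/N)$. We may therefore replace $e^{su''+z\lambda''}$ by $1$.
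\item Both $H''-\Delta$ and the powers $(H'')^j$ with $2\le j\le d+1$ are negligible. We may therefore replace $(e^{zH''}-1)/z$ by $\Delta$.
\item By (I2), $F'e^{su+z\lambda^0+zH}=FM+O(1/N)$. Since $\Delta$ has depth $\ell+1$ and norm $O(N^{-2})$, we may replace the factor multiplying $\Delta$ by $FM$.
\end{itemize}
Thus $\Phi_{\mathrm{new}}-(F'\Phi+FM\Delta)$ is negligible.

Since $F'$ involves no old bits, $F'\Phi\approx F'R$. Next, the three polynomials $W$, $\psi_{ab}F$, and $MP_{ab}$ involve disjoint sets of bits. Lemma~\ref{lem:est}(b,c) and~\eqref{eq:P} give
\begin{align*}
\E_T[FM\Delta]&=-\sum_{a+b\le d}\E_T[W]\;\E_T[\psi_{ab}F]\;\E_T[MP_{ab}]\\
&=-\E_T[F]\;\E_T\Big[M\sum_{a+b\le d}s^az^bP_{ab}\Big]=-\E_T[F]\,\E_T[\hat R]=-\E_T[FR].
\end{align*}
Hence $F'\Phi+FM\Delta\approx(F'-F)R$.

The polynomial $(F'-F)R$ has depth $\ell$ and norm $O(N^{-5})$. Multiply by $W$ each of its monomials that contains no new switch. This preserves all expectations and produces a polynomial of depth $\ell+1$ and norm $O(N^{-4})$, which is negligible. This proves (I3).

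Finally, every monomial above is a product of a bounded number of monomials of bounded degree. The value of $m$ affects the number of monomials, but it does not affect these degree bounds.
\end{proof}

Iterating the lemma gives the decoy.

\begin{proof}[Proof of Theorem~\ref{thm:decoy}]
Start with the gadget that consists only of the $m$ sensors of $I$. For this gadget,
\[
u=N^{-2}\sum_h\xi_h,\qquad\lambda^0=0,\qquad H^\sigma=-\sigma t_I/N^3.
\]
It is $0$-corrected, with $\bar X=\bar L=0$ and $R^\sigma=\Phi^\sigma$.

We perform $\ell=d(d+1)$ rounds. The degree bounds for these rounds depend only on $d$, so we can fix in advance a constant $m=m(d)$ that meets the hypothesis of Lemma~\ref{lem:round} in every round. All implied constants then depend only on $d$. Taking each hub and each crowd as a block, (I1) gives the stated bounds on nodes, blocks, and weights. By (I3) and~\eqref{eq:depth},
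\[
\big\|\E_T[\Phi^\sigma]\big\|=\big\|\E_T[R^\sigma]\big\|=O(\eta^{d(d+1)})=O(N^{-d}).
\]
By~\eqref{eq:coef}, this is the required estimate for $b\ge1$. For $b=0$ the two moments are identical.
\end{proof}

\section{Matching Approximation for General Networks}\label{sec:alg}

We close with two algorithms. The first shows that random edges are essential to Theorem~\ref{thm:main}, so the theorem cannot be obtained from the usual encoding of a coverage function as a network.

\begin{proposition}\label{prop:det}
Suppose that all edge probabilities are $0$ or $1$, and that each node is seeded independently with probability $1/n$. Then $O(n^2\log n)$ samples determine $f$ with probability at least $1-1/n$. In that event, a $(1-1/e)$-approximate solution can be found in polynomial time.
\end{proposition}
\begin{proof}
Each set of one or two nodes is drawn with probability $\Omega(n^{-2})$. By a union bound, all of them appear among $O(n^2\log n)$ samples with the stated probability. Cascades are deterministic, and $b\in\cc(\{a\})$ if and only if $|\cc(\{a,b\})|=|\cc(\{a\})|$. This determines every set $\cc(\{a\})$, and hence $f$. We then run the greedy algorithm~\cite{NWF78}.
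\end{proof}

The second shows that the exponent in Theorem~\ref{thm:main} is optimal. It is a variant of the algorithm of~\cite[Theorem~3.1]{BRS17}, which is stated for samples with exact function values. Appendix~\ref{app:alg} gives the analysis for cascade sizes.

\begin{theorem}\label{thm:alg}
For every $n\ge2$ and $1\le k\le n$, there are a bounded product distribution and a polynomial time algorithm that, from polynomially many cascade sizes, obtains an $\Omega(n^{-1/4}/\log n)$ approximation on every independent cascade network with $n$ nodes.
\end{theorem}

\appendix

\section{Missing Analysis from Section~\ref{sec:decoy}}\label{app:est}

\begin{lemma}\label{lem:indep}
Let $Z$ be a finite set of nonzero reals, and let $K\ge(d+1)|Z|$. For $\beta\in Z$ and $A\subseteq[K]$ with $|A|\le d$, define a function on the subsets $Y$ of $[K]$ by
\[
\phi_{\beta,A}(Y)=\beta^{|Y|}\cdot\mathbf 1[Y\cap A=\emptyset].
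\]
These functions are linearly independent. Consequently, the sums $\sum_Y\psi(Y)\phi_{\beta,A}(Y)$ can be given arbitrary prescribed values, simultaneously for all $\beta$ and $A$, by a suitable choice of $\psi:2^{[K]}\to\mathbb{R}$.
\end{lemma}
\begin{proof}
Identify functions on $2^{[K]}$ with tensors in $(\mathbb{R}^2)^{\otimes K}$. Then $\phi_{\beta,A}$ is a product tensor, with factor $(1,0)$ on the coordinates in $A$ and factor $(1,\beta)$ on the others.

Suppose that $\sum\mu_{\beta,A}\phi_{\beta,A}=0$ is a nontrivial relation. Choose $\beta_0$ that has a nonzero coefficient, and let $A_0$ be maximal under inclusion subject to $\mu_{\beta_0,A_0}\neq0$. For each $\beta\neq\beta_0$, reserve $d+1$ coordinates, disjoint from $A_0$ and from those reserved for other values. Consider the product of the following linear functionals of $(x_0,x_1)\in\mathbb{R}^2$:
\begin{itemize}
\item $x_1-\beta_0x_0$ on each coordinate in $A_0$;
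\item $x_1-\beta x_0$ on each coordinate reserved for $\beta$;
\item $x_0$ on every other coordinate.
\end{itemize}
It vanishes on $\phi_{\beta,A}$ when $\beta\neq\beta_0$, because some coordinate reserved for $\beta$ lies outside $A$. It vanishes on $\phi_{\beta_0,A}$ unless $A\supseteq A_0$. On $\phi_{\beta_0,A_0}$ it equals
\[
(-\beta_0)^{|A_0|}\prod_{\beta\neq\beta_0}(\beta_0-\beta)^{d+1}\neq0 .
\]
Applying it to the relation and using the maximality of $A_0$ gives $\mu_{\beta_0,A_0}=0$, a contradiction. The last assertion holds because a matrix with independent rows defines a surjective map.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}(a,b)]
Let $A$ be the set of bits that are identically zero.

For (a), a multilinear function $\sum_Y\psi(Y)\xi^Y$ has expectation $\sum_Y\psi(Y)\phi_{2^{-t},A}(Y)$. Apply Lemma~\ref{lem:indep} with $Z=\{2^{-t}:0\le t\le d\}$, prescribing the value $t^j$ for every $A$.

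For (b), let $Y=\{i:\xi_i=1\}$. This set is uniform among the subsets of $[K]\setminus A$, and $X=2^{|Y|}-1$ and $L=3^{|Y|}-1$. After multiplying by $e^{s+z}$, the desired identity reads
\[
\E\Big[\psi(Y)\,e^{s2^{|Y|}+z3^{|Y|}}\Big]=s^az^b\,\E\Big[e^{s2^{|Y|}+z3^{|Y|}}\Big].
\]
For $i+j\le d$, the coefficient of $s^iz^j$ on the left is
\[
\frac{2^{|A|-K}}{i!\,j!}\sum_Y\psi(Y)\,\phi_{2^i3^j,A}(Y).
\]
The numbers $2^i3^j$ are distinct, and there are at most $(d+1)^2$ of them. By Lemma~\ref{lem:indep}, one function $\psi$ makes all these coefficients equal to those on the right, for every $A$. We take $\psi_{ab}$ to be its multilinear representation.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The function $f$ is monotone and submodular~\cite{KKT03}, with $f(\emptyset)=0$ and $|S|\le f(S)\le n$. Each estimate below has constant additive error. By the Chernoff and Hoeffding bounds, polynomially many samples make all of them correct with probability at least $1/2$. We condition on this event.

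Suppose that $k\le n^{1/4}$, and seed each node with probability $1/n$. Each singleton is drawn with probability at least $1/(en)$, so we can estimate every $f(\{a\})$ within $1/4$. The node with the largest estimate has influence at least $\frac12\max_af(\{a\})\ge\OPT/(2k)$.

Suppose now that $k>n^{1/4}$. Seed each node with probability $p=n^{-1/2}$, and let $R$ be a fresh set from this distribution. Define the marginal contribution
\[
v(a)=\E[f(R\cup\{a\})-f(R\setminus\{a\})].
\]
Comparing the samples that contain $a$ with those that do not gives an estimate $\tilde v(a)$ with error at most $1/32$. The algorithm lists the set $[n]$ and the sets $B_\tau=\{a:\tilde v(a)\ge\tau\}$ for all powers of two $\tau\in[1/16,n]$. It picks one of these $O(\log n)$ sets $B$ uniformly at random, and returns a uniformly random subset of $B$ of size $\min(k,|B|)$.

Let $\mathrm{val}(B)$ be the expected influence of this subset. By submodularity, the expected influence of a random $j$-element subset of $B$ is concave and nondecreasing in $j$, and it is zero at $j=0$. Hence, for nonempty $B$,
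\begin{equation}\label{eq:val}
\mathrm{val}(B)\ge\min\Big(1,\frac k{|B|}\Big)f(B)\qquad\text{and}\qquad\mathrm{val}(B)\ge\frac{\E[f(R\cap B)]}{1+p|B|/k}.
\end{equation}
It suffices to find a listed set with $\mathrm{val}(B)=\Omega(n^{-1/4})\cdot\OPT$. If $\E[f(R)]\ge\OPT/2$, the second inequality shows that $B=[n]$ works.

Otherwise, let $\tau$ be the power of two in $(\OPT/(16k),\OPT/(8k)]$, and let $B=B_\tau$. This set is listed because $\OPT\ge k$. Nodes in $B$ have $v(a)\ge\tau/2$, and the other nodes have $v(a)\le2\tau$. For an optimal set $S^\star$, submodularity gives
\[
\OPT\le\E[f(R)]+f(B)+\sum_{a\in S^\star\setminus B}v(a)\le\frac34\OPT+f(B),
\]
so $f(B)\ge\OPT/4$. It also gives $f(R\cap B)\ge\sum_{a\in R\cap B}\big(f(R)-f(R\setminus\{a\})\big)$, and therefore
\[
\E[f(R\cap B)]\ge p\sum_{a\in B}v(a)\ge\frac{p|B|}{32k}\cdot\OPT .
\]
If $|B|/k\le n^{1/4}$, the first inequality in~\eqref{eq:val} yields $\mathrm{val}(B)\ge n^{-1/4}\OPT/4$. If $|B|/k>n^{1/4}$, then $p|B|/k>n^{-1/4}$ and the second yields $\mathrm{val}(B)\ge n^{-1/4}\OPT/64$.
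\end{proof}

\end{document}
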